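# Hitting Time Determines the Regret of Deterministic Belief Consensus for Smooth Nonseparable Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online convex optimization with nonseparable costs and constraints, each agent commonly keeps a belief about the joint action, averages it with its neighbors, and evaluates its partial gradient there. We determine how well this protocol can perform when the gradient step is replaced by an arbitrary deterministic rule, even one that sees the feedback of all agents. For smooth functions, lazy weights on $N\ge3$ agents, long horizons $T$, and unrestricted dimension, the minimax regret is $\Theta(\sqrt{t_{\rm hit}T})$, where $t_{\rm hit}$ is the maximum hitting time of the random walk defined by the weights. The same rate holds for cumulative constraint violation (CCV), up to a factor $\log T$. Without a smoothness bound, and unless averaging is exact in one step, every such rule has worst-case regret and CCV of $\Omega(T^{2/3})$ in high dimension, and the recent algorithm of Pan et al. has linear regret and CCV. Relaying actions along shortest paths has a related limitation. On some graphs of diameter two, its deterministic minimax regret for smooth functions and long horizons is $\Theta(N^{1/4}\sqrt T)$, and deleting links reduces this to $O(\sqrt T)$.

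## I. Introduction

Distributed online convex optimization (D-OCO) models a team that must act before its costs and constraints are revealed. When these functions are nonseparable, the partial gradient of one agent depends on the actions of all the others. A standard remedy gives each agent an estimate of the joint action and mixes these estimates over the network [2]–[4].

Pan, Lei, Zuo, Bian, and Li [1] apply this idea to time-varying constraints in their algorithm DOPBC. They state regret and CCV bounds of order $\sqrt{NT}/(1-\sigma)$, where $\sigma$ is the second eigenvalue of the weight matrix. Their argument for optimality compares the exponent of $T$ with a single-agent lower bound. That comparison does not show whether the network factor is necessary, or whether a better update could remove it.

We answer this question through an effect specific to nonseparable problems. Whenever the team changes its action, its beliefs disagree for a while. Partial gradients taken at different points need not form the gradient at any one point, and an adversary can use the mismatch to conceal a descent direction. The regret concealed in this way grows with the nuclear norm of the centered belief matrix. Under averaging, the disagreement caused by a unit of movement is governed by the hitting time.

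*Contribution.* We obtain three results. The lower bounds for general rules concern deterministic rules and action dimension proportional to $T$. The upper bounds do not depend on the dimension.

1. For smooth functions, lazy weights, $N\ge3$, and long horizons, we prove matching regret bounds of order $\sqrt{t_{\rm hit}T}$ on every connected graph (Theorems 1 and 2). Since $t_{\rm hit}\ge N-1$, the factor $\sqrt N$ is unavoidable. The lower bound holds for regret and CCV on the same instance, so neither can be traded for the other.
2. We analyze the alternative of relaying actions along shortest paths. Over long horizons, good expansion forces a loss polynomial in $N$, which disappears on a spanning tree (Theorem 3 and Remark 2).
3. We show that the assumptions of [1], which include no smoothness bound, do not support its stated guarantees. DOPBC can have linear regret and CCV with scalar actions. In high dimension, no deterministic rule under a nontrivial consensus protocol achieves an exponent below $2/3$ (Proposition 1).

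*Related Works.* Lee, Nedić, and Raginsky [3] average dual variables and obtain $O(\sqrt T)$ regret for smooth nonseparable costs. Their network factor is polynomial in $N$ and inversely proportional to the spectral gap. A follow-up to [1] obtains $O(T^{2/3})$ expected regret and signed violation with triggered communication, assuming smoothness and Slater's condition [5]. These are upper bounds for particular algorithms.

The lower bounds for consensus optimization in [6], [7] rest on the time information needs to cross the graph. Ours persist when all feedback is pooled instantly. Hitting times have appeared in upper bounds for cooperative learning [8]. Delayed views of the joint action are classical [9], and [10] allows estimates to travel along trees. Limits on asynchronous coordinate descent under adversarial scheduling are proved in [11]. We are not aware of an earlier minimax characterization of either protocol studied here.

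We borrow several tools: the resisting oracle [12], an adversary that uses a fresh orthogonal direction in each phase (see [13]), the exponential multiplier of Sinha and Vaze [14], energy bounds for reversible chains [15], and finite-time consensus [16].

**Table I.** Network factor multiplying $\sqrt T$ in the regret. The examples use lazy simple random walks on regular graphs of bounded degree, and $\Delta$ is the diameter. The last two rows assume smoothness.

| Result | General | Expander | 2-D torus | Cycle |
|---|---|---|---|---|
| Stated in [1] | $\sqrt N/(1-\sigma)$ | $\sqrt N$ | $N^{3/2}$ | $N^{5/2}$ |
| Belief consensus, minimax (Corollary 1) | $\sqrt{t_{\rm hit}}$ | $\sqrt N$ | $\sqrt{N\log N}$ | $N$ |
| Tree relay, upper bound (Remark 2) | $\Delta^{3/4}$ | $(\log N)^{3/4}$ | $N^{3/8}$ | $N^{3/4}$ |

## II. Problem Formulation

There are $N\ge2$ agents on a connected undirected graph of diameter $\Delta$. Agent $i$ has a compact convex action set $\mathcal X_i$ containing the origin, and $\mathcal X=\prod_i\mathcal X_i$.

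In round $t$, agent $i$ holds a belief $y_{i,t}=(y^j_{i,t})_j\in\mathcal X$, with $y_{i,1}=0$, and plays its own block $a_{i,t}=y^i_{i,t}$. The round has a cost $f_t$ and constraints $g_{1,t},\dots,g_{m,t}$. For each of these functions $F$, agent $i$ observes
$$F(y_{i,t})\quad\text{and}\quad\nabla_iF(y_{i,t}).$$
Each agent $j$ then announces a point $z_{j,t}\in\mathcal X_j$, and a *protocol* turns the announcements into new beliefs.

**Definition 1 (Protocols).** *Belief consensus* with weight matrix $W$ is the protocol
$$y^j_{i,t+1}=W_{ij}z_{j,t}+\sum_{k\ne j}W_{ik}\,y^j_{k,t}.\tag{1}$$
*Relay* is the protocol
$$a_{j,t+1}=z_{j,t},\qquad y^j_{i,t}=a_{j,\,t-\operatorname{dist}(i,j)},\tag{2}$$
where $a_{j,t}=0$ for $t\le1$.

**Definition 2 (Update Rule).** A *rule* is any deterministic choice of $z_t\in\mathcal X$ as a function of the feedback of all agents in rounds $1,\dots,t$. It may depend on the network, the action sets, the horizon, and all problem constants.

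DOPBC is protocol (1) with the rule that projects $a_{i,t}-\alpha_t\nabla_i(f_t+\hat\lambda_{i,t}^\top g_t)(y_{i,t})$ onto $\mathcal X_i$, where $\hat\lambda_{i,t}$ is a local multiplier. Definition 2 also allows momentum, batching, adaptive steps, and any treatment of the multipliers.

**Definition 3 (Regret and CCV).** Let $\mathcal X^\star$ be the set of points of $\mathcal X$ that satisfy $g_{k,t}\le0$ for all $k,t$, assumed nonempty. Then
$$\mathcal R(T)=\sum_{t=1}^Tf_t(a_t)-\min_{u\in\mathcal X^\star}\sum_{t=1}^Tf_t(u),\qquad \mathcal C(T)=\max_k\sum_{t=1}^T[g_{k,t}(a_t)]^+ .$$

## III. Optimal Updates under Belief Consensus

We first describe the rule that attains our upper bounds. It differs from DOPBC in its step size and in its multiplier, which one agent computes and forwards to the others. The rule is fully distributed.

*Assumptions.*

**Assumption 1 (Regularity).** The set $\mathcal X$ has diameter at most $D$. All costs and constraint components are convex and differentiable, with gradient norm at most $G$ on $\mathcal X$.

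**Assumption 2 (Smoothness).** These gradients are $L$-Lipschitz on $\mathcal X$, and $\kappa:=LD/G\ge1$.

**Assumption 3 (Weights).** The matrix $W$ is nonnegative, symmetric, stochastic, positive semidefinite, and compatible with the graph. Its second eigenvalue is $\sigma<1$.

Assumptions 1 and 3 correspond to those of [1]. We call $W$ *lazy* if all $W_{ii}\ge1/2$.

> **Algorithm 1.** The parameters are $\nu$ and $\Gamma$, specified in Lemma 3. Set $\eta=D/(2G\sqrt{\kappa\Gamma T})$, $B=16GD\sqrt{\kappa\Gamma T}$, and $Q_0=0$. In round $t$:
>
> 1. Agent 1 finds an index $k_t$ maximizing $g_{k,t}(y_{1,t})$. It sets $s_t=[g_{k_t,t}(y_{1,t})]^+$, $Q_t=Q_{t-1}+s_t$, and $\lambda_t=e^{Q_t/(2B)}$.
> 2. The triple $(k_t,s_t,\lambda_t)$ is forwarded and reaches all agents within $\Delta$ rounds. From its stored feedback, agent $i$ then obtains $d_{i,t}=\nabla_i\ell_t(y_{i,t})$, where
> $$\ell_t=\frac{f_t+\lambda_t\mathbb 1[s_t>0]\,g_{k_t,t}}{1+\lambda_t}.$$
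> 3. Agent $i$ announces $z_{i,t}=\mathcal P_{\mathcal X_i}(a_{i,t}-\nu\eta\,d_{i,t-\Delta})$, where $d_{i,s}=0$ for $s\le0$.

**Remark 1 (Feedback).** Algorithm 1 of [1] says that the agents observe the functions, but it uses only the feedback described in Section II. Some such restriction is needed. Agents with complete access to the functions could each simulate the same centralized algorithm without communicating.

### A. Theoretic Analysis

Let $\Pi=\mathbf 1\mathbf 1^\top/N$, and define
$$Z=\sum_{s\ge1}(W^s-\Pi),\qquad H=N\max_jZ_{jj}.$$
Both $Z$ and $\hat Z=Z+I-\Pi$ are positive semidefinite with zero column sums. They satisfy $\hat Z(I-W)=I-\Pi$ and $\hat ZW=Z$.

The function $i\mapsto N(\hat Z_{jj}-\hat Z_{ij})$ vanishes at $j$, and applying $I-W$ to it gives $1$ at every other vertex. It is therefore the expected time for the random walk $W$ to go from $i$ to $j$. Its maximum $t_{\rm hit}$ over $i,j$ satisfies
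$$H+N-1\le t_{\rm hit}\le2(H+N-1).\tag{3}$$
If $W$ is lazy and $N\ge3$, then $H\ge N/2-1\ge(N-1)/4$, so $H\le t_{\rm hit}\le10H$.

The lower bounds reduce online learning to a tracking problem. A *scalar run* is the sequence of $N\times N$ matrices $Y_1=0,Y_2,\dots$, with $(Y_t)_{ij}=y^j_{i,t}$, that a protocol produces from arbitrary real announcements. Its action in round $t$ is the vector $\operatorname{diag}Y_t$.

Given a unit vector $\beta\in\mathbb R^N$, put
$$\rho_i=\sqrt{(\beta_i^2+1/N)/2},\qquad P=\operatorname{Diag}(\rho).$$
Let $Y^\circ$ be obtained from $Y$ by subtracting from every row the mean of the rows with weights $\rho_i^2$. With $\|\cdot\|_*$ denoting the nuclear norm, define
$$\operatorname{dis}(Y)=\|PY^\circ\|_*,\qquad J_R(\beta)=\inf_{\text{scalar runs}}\sum_{t=1}^R\Big(\|\operatorname{diag}Y_t-\beta\|+\kappa\operatorname{dis}(Y_t)\Big).$$
Thus $J_R(\beta)$ charges a team both for staying away from $\beta$ and for the disagreement it creates by moving there.

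**Lemma 1 (From Disagreement to Regret).** Consider either protocol. Suppose that $J_R(\beta)\ge\theta R$ for some $\theta\in(0,1/2]$, and that $T\ge NR^3$. Let $\mathcal X_i$ be the ball of radius $D\rho_i/2$ about the origin in $\mathbb R^{2T+1}$. For every rule there is a fixed sequence of costs and single constraints, satisfying Assumptions 1 and 2, on which
$$\min\{\mathcal R(T),\mathcal C(T)\}\ge\frac{\theta}{46}\,GD\sqrt{RT}.$$
The regret bound can also be forced without constraints, and the CCV bound with zero costs.

**Lemma 2 (Cost of Moving under Consensus).** Under Assumption 3 and protocol (1), let $\beta$ be the normalized indicator of $\{j:NZ_{jj}=H\}$. Then $J_R(\beta)\ge R/8$ for every integer $1\le R\le\max\{1,\kappa H\}$.

For the upper bounds, write $\|x\|_2=(\sum_{t\ge1}\|x_t\|^2)^{1/2}$ for a sequence $x$. Under consensus, let $\bar y_t$ be the mean belief and let $\nu=N$. Under relay, let $\bar y_t=a_t$ and $\nu=1$. In both cases $\bar y_t\in\mathcal X$ and
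$$\delta_t:=\bar y_{t+1}-\bar y_t=(z_t-a_t)/\nu.$$

**Lemma 3 (Pseudo-Gradient Error).** Let $\ell_t$ be any functions with $L$-Lipschitz gradients, and let $d_t=(\nabla_i\ell_t(y_{i,t}))_i$. Every run satisfies
$$\|a-\bar y\|_2\le\Gamma\|\delta\|_2,\qquad\|y_1-a\|_2\le\Gamma\|\delta\|_2,\qquad\big\|(d_t-\nabla\ell_t(a_t))_t\big\|_2\le L\Gamma\|\delta\|_2,$$
where

- $\Gamma=3t_{\rm hit}$ for belief consensus under Assumption 3;
- $\Gamma=\Delta\sqrt N$ for relay on any connected graph;
- $\Gamma=6\Delta^{3/2}$ for relay on a tree.

In each case $\Gamma\ge\max\{\nu,\Delta\}$.

The first two lemmas give the lower bound, and the third gives the upper bound.

**Theorem 1 (Lower Bound).** Let $W$ satisfy Assumption 3 and let $T\ge N$. There are balls $\mathcal X_i\subset\mathbb R^{2T+1}$ such that every rule under belief consensus has an instance, satisfying Assumptions 1 and 2, with
$$\min\{\mathcal R(T),\mathcal C(T)\}\ge\frac{GD}{600}\min\Big\{\sqrt{\kappa HT},\ N^{-1/6}T^{2/3}\Big\}.$$
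The regret bound can also be forced without constraints. If all $Z_{jj}$ are equal, as for a vertex-transitive walk, the balls are identical.

**Theorem 2 (Upper Bound).** Under Assumptions 1 and 2, in each setting of Lemma 3, Algorithm 1 satisfies
$$\mathcal R(T)\le32\,GD\sqrt{\kappa\Gamma T},\qquad\mathcal C(T)\le48\,GD\sqrt{\kappa\Gamma T}\,\ln(3+T).$$

By *minimax regret* we mean the worst case, over action sets of any dimension, of the best guarantee that a rule can give on those sets. Minimax CCV is defined in the same way. The two theorems and (3) give our main conclusion.

**Corollary 1 (Minimax Rate).** Under Assumptions 1–3, let $W$ be lazy, $N\ge3$, and $T\ge N(\kappa t_{\rm hit})^3$. The minimax regret of belief consensus is
$$\Theta\big(GD\sqrt{\kappa\,t_{\rm hit}\,T}\big),$$
with absolute constants. The minimax CCV has the same order up to a factor $O(\log T)$.

Relay gives every agent the most recent actions that the graph can deliver. It nevertheless has a lower bound that grows as expansion improves.

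**Theorem 3 (Relay).** Let $A$ be a nonnegative symmetric stochastic matrix compatible with the graph, with $\|A-\Pi\|\le\omega$ for some $\omega\in(0,1]$. Let $\bar\Delta=N^{-2}\sum_{i,j}\operatorname{dist}(i,j)$, and fix an integer $0\le k<\bar\Delta$. Suppose that $T\ge N(\kappa\Delta\omega^{-k})^3$. On identical balls in $\mathbb R^{2T+1}$, every rule under relay has an instance, satisfying Assumptions 1 and 2, with
$$\min\{\mathcal R(T),\mathcal C(T)\}\ge\frac{\bar\Delta-k}{200\sqrt\Delta}\,GD\sqrt{\kappa\,\omega^{-k}\,T}.$$

**Remark 2 (Deleting Links Can Help).** For a prime $N\equiv1\pmod4$, the Paley graph has degree $(N-1)/2$, diameter $2$, and nontrivial adjacency eigenvalues $(-1\pm\sqrt N)/2$. Hence $\bar\Delta\ge6/5$, and we may take $\omega=1/(\sqrt N-1)$ and $k=1$. By Theorems 2 and 3, the minimax regret of relay on this graph is
$$\Theta\big(GD\,N^{1/4}\sqrt{\kappa T}\big)\qquad\text{for }T\ge8\kappa^3N^{5/2}.$$
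On a breadth-first spanning tree of the same graph, Theorem 2 gives $O(GD\sqrt{\kappa T})$.

Every connected graph has a spanning tree of diameter at most $2\Delta$, on which relay attains regret $O(GD\Delta^{3/4}\sqrt{\kappa T})$. On bounded-degree expanders this network factor is $(\log N)^{3/4}$. Over long horizons on the same graphs, lazy belief consensus pays $\sqrt N$, and relay over all links pays $N^{\Omega(1)}$ by Theorem 3 with $k=\lfloor\bar\Delta/2\rfloor$.

Finally, we drop smoothness.

**Proposition 1 (Without a Smoothness Bound).** Consider belief consensus under Assumptions 1 and 3 only, with $W\ne\Pi$.

(a) For any positive step sizes, there is an instance with $\mathcal X=[-1,1]^N$ and $G=1$ on which DOPBC has $\mathcal R(T)\ge(T-1)/2$ and $\mathcal C(T)\ge(T-1)/4$. One point satisfies all constraints with margin $1/4$.

(b) For $T\ge N$, the minimax regret and CCV are both at least $GDN^{-1/6}T^{2/3}/600$.

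(c) Without constraints, if $\mathcal X$ contains the ball of radius $r_0$ about the origin, some rule has regret at most $C\,GD\,T^{2/3}$. The constant $C$ depends only on $W$ and $D/r_0$.

**Remark 3.** Part (a) shows that Theorems 1 and 2 of the February 2026 version of [1] do not hold under their stated assumptions. The sets used in (b) contain a ball of radius $D/\sqrt{8N}$. Hence, for fixed $W$, the exponent $2/3$ is exact for regret without constraints on such sets.

## IV. Conclusion

For smooth nonseparable problems and long horizons, the best dimension-free regret of a deterministic rule under lazy belief consensus is set by the hitting time. A better update cannot remove this dependence, but a different way of forming beliefs can. Without smoothness, the protocol also changes the exponent of $T$.

Our lower bounds do not cover randomized rules, fixed dimension, or agents whose actions differ from their own belief blocks. These cases remain open, as does the logarithmic gap for CCV.

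## Appendix

Except in Proposition 1(a), we rescale so that $G=D=1$ and $L=\kappa$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product. The standard basis vectors are $e_j$.

### A. Proof of Lemma 1

*Step 1 (Directions).* Use $K=\lfloor T/R\rfloor\ge T/(2R)$ phases of $R$ rounds each, and give any remaining rounds the zero function. Put $\epsilon=1/(4\sqrt K)$.

At the start of phase $k$, choose for each agent $j$ a unit vector $v_{k,j}$ orthogonal to its earlier announcements and to $v_{1,j},\dots,v_{k-1,j}$. After round $T$, choose a unit vector $w_j$ orthogonal to all announcements of agent $j$ and to all $v_{k,j}$. Dimension $2T+1$ suffices for this. Step 3 shows that the feedback can be produced before $w_j$ is chosen.

During phase $k$, write
$$p(x)=(\langle v_{k,j},x_j\rangle)_j,\qquad q(x)=(\langle w_j,x_j\rangle)_j .$$
Then $\|p(x)\|^2+\|q(x)\|^2\le\|x\|^2$. Define the comparator $u$ by
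$$u_j=\epsilon\beta_j\sum_{k=1}^Kv_{k,j}+\tfrac14\rho_jw_j .$$
Since $\|u_j\|^2=(\beta_j^2+\rho_j^2)/16\le\rho_j^2/4$, we have $u\in\mathcal X$. In every phase, $p(u)=\epsilon\beta$ and $q(u)=\rho/4$.

In both protocols, $y^j_{i,t}$ is a time-invariant linear combination of the earlier announcements of agent $j$. Consequently $q$ vanishes at every belief and every action. Moreover, the matrices $Y_t$ with rows $p(y_{i,t})/\epsilon$ form a scalar run within each phase, starting from zero.

*Step 2 (Functions).* Fix a round $t$ of a phase. Let $c=\sum_i\rho_i^2p(y_{i,t})$, and let $E=\epsilon Y_t^\circ$, whose rows are $E_i=p(y_{i,t})-c$.

Take a compact singular value decomposition of $PE$, and replace its singular values by $1$ to obtain a matrix $U$. If $E=0$, put $U=0$. Because $\rho^\top PE=0$,
$$\|U\|\le1,\qquad U^\top\rho=0,\qquad\langle U,PE\rangle=\epsilon\operatorname{dis}(Y_t).$$
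With the convention $1/0=\infty$, set
$$\mu=\min\Big\{\frac\kappa2,\frac1{8\|E\|_F}\Big\},\qquad h(s)=\max_{\|\zeta\|\le1/8}\Big(\langle\zeta,s\rangle-\frac{\|\zeta\|^2}{2\mu}\Big),\qquad b_i=\mu\,(UE_i)_i .$$
The function $h$ is convex, and $\nabla h(s)$ is the projection of $\mu s$ onto the ball of radius $1/8$. In particular, $\nabla h(E_i)=\mu E_i$. Also $\|b\|\le\mu\|E\|_F\le1/8$.

Choose a unit vector $n$ with $\langle n,p(a_t)-\epsilon\beta\rangle=\|p(a_t)-\epsilon\beta\|$, and define
$$F_t(x)=\tfrac12\langle n,p(x)-\epsilon\beta\rangle+h\big(p(x)-c+U^\top q(x)\big)-h(\epsilon\beta-c)+\big\langle b,\tfrac14\rho-q(x)\big\rangle .$$
The map $x\mapsto p(x)+U^\top q(x)$ has norm at most $\sqrt2$. Thus $F_t$ is convex, its gradient has norm at most $1/2+\sqrt2/8+1/8<1$, and its gradient is Lipschitz with constant $2\mu\le\kappa$. Since $U^\top\rho=0$, we have $F_t(u)=0$.

*Step 3 (Consistency).* Using $q(y_{i,t})=0$, we compute
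$$\nabla_iF_t(y_{i,t})=\big(\tfrac12n_i+\mu E_{ii}\big)v_{k,i}+\big(\mu(UE_i)_i-b_i\big)w_i=\big(\tfrac12n_i+\mu E_{ii}\big)v_{k,i}.$$
Neither this vector nor the value $F_t(y_{i,t})$ depends on any $w_j$ or on the directions of later phases. We can therefore run the rule for $T$ rounds on these answers and choose the $w_j$ afterwards. This fixes $F_1,\dots,F_T$. Since the rule is deterministic, it repeats the same run on this fixed sequence.

*Step 4 (Loss).* Since $\rho_i\ge1/\sqrt{2N}$, we have $\epsilon\operatorname{dis}(Y_t)\ge\|PE\|_F\ge\|E\|_F/\sqrt{2N}$. Hence
$$\langle b,\rho\rangle=\mu\epsilon\operatorname{dis}(Y_t)\ge\min\Big\{\frac{\kappa\epsilon}2\operatorname{dis}(Y_t),\ \frac1{8\sqrt{2N}}\Big\}.$$
Because $q(a_t)=0$ and $h$ is $1/8$-Lipschitz,
$$\begin{aligned}F_t(a_t)&\ge\tfrac38\epsilon\|\operatorname{diag}Y_t-\beta\|+\tfrac14\langle b,\rho\rangle\\&\ge\min\Big\{\frac\epsilon8\big(\|\operatorname{diag}Y_t-\beta\|+\kappa\operatorname{dis}(Y_t)\big),\ \frac1{46\sqrt N}\Big\}.\end{aligned}$$
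All these terms are nonnegative, so each phase contributes at least $\min\{\epsilon\theta R/8,\,1/(46\sqrt N)\}$. Summing over the phases gives
$$\sum_tF_t(a_t)\ge\min\Big\{\frac{\theta\sqrt{RT}}{46},\ \frac T{92R\sqrt N}\Big\}=\frac{\theta\sqrt{RT}}{46},$$
where the equality uses $T\ge NR^3$ and $\theta\le1/2$.

Take $f_t=g_t=F_t$. Then $u$ is feasible and has zero cost, so both $\mathcal R(T)$ and $\mathcal C(T)$ are at least this sum. Running the construction with $g_t\equiv0$, or with $f_t\equiv0$, proves the remaining claims. ∎

### B. Proof of Lemma 2

If $\mathbf 1^\top M=0$, then $\langle M,Y\rangle=\langle P^{-1}M,PY^\circ\rangle$. Therefore
$$|\langle M,Y\rangle|\le\|P^{-1}M\|\operatorname{dis}(Y).\tag{4}$$

The case $R=1$ holds because $Y_1=0$, so assume $R\le\kappa H$. Fix a scalar run, and put $a_t=\operatorname{diag}Y_t$ and $S=\sum_{t\le R}\operatorname{dis}(Y_t)$. Protocol (1) reads
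$$Y_{t+1}=W\big(Y_t+N\operatorname{Diag}(\bar y_{t+1}-\bar y_t)\big).$$
Multiply on the left by $\hat Z$ and sum over $t<r$. This gives
$$\sum_{t\le r}(I-\Pi)Y_t+ZY_r=NZ\operatorname{Diag}(\bar y_r).\tag{5}$$

Let $M_1=(I-\Pi)\operatorname{Diag}(\beta)$ and $M_2=Z\operatorname{Diag}(\beta)$. Both have zero column sums. We have
$$\|P^{-1}\operatorname{Diag}(\beta)\|\le\sqrt2,\qquad\|P^{-1}\|\le\sqrt{2N},\qquad\|\Pi\operatorname{Diag}(\beta)\|=1/\sqrt N.$$
Positive semidefiniteness gives $|Z_{ij}|\le H/N$, so $\|M_2\|_F\le H/\sqrt N$. It follows that
$$\|P^{-1}M_1\|\le2\sqrt2,\qquad\|P^{-1}M_2\|\le\sqrt2H.$$

Take the inner product of (5) with $\operatorname{Diag}(\beta)$. By the choice of $\beta$, the right side becomes $H\langle\beta,\bar y_r\rangle$. For $r\le R$, inequality (4) then yields
$$\langle\beta,\bar y_r\rangle\le2\sqrt2\,S/H+\sqrt2\operatorname{dis}(Y_r).$$
Also $\langle\beta,a_r-\bar y_r\rangle=\langle M_1,Y_r\rangle\le2\sqrt2\operatorname{dis}(Y_r)$. Adding these inequalities and summing over $r$ gives
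$$\sum_{r\le R}\langle\beta,a_r\rangle\le\big(3\sqrt2+2\sqrt2R/H\big)S\le8\kappa S.$$
Finally, $1\le\|a_r-\beta\|+\langle\beta,a_r\rangle$. Hence $R\le\sum_{r\le R}\|a_r-\beta\|+8\kappa S$, which proves the lemma. ∎

### C. Proof of Lemma 3

*Step 1 (Energy under consensus).* For a family of vectors $\phi=(\phi_i)$ with mean $\bar\phi$, define
$$\mathcal E(\phi)=\tfrac12\sum_{i,k}W_{ik}\|\phi_i-\phi_k\|^2.$$
For scalar $\phi$ we have $\mathcal E(\phi)=\phi^\top(I-W)\phi$ and $\phi_i-\bar\phi=\langle\hat Z^{1/2}e_i,(I-W)^{1/2}\phi\rangle$. Cauchy–Schwarz in each coordinate, together with (3), gives
$$\|\phi_i-\bar\phi\|^2\le\hat Z_{ii}\,\mathcal E(\phi)\le\frac{t_{\rm hit}}N\,\mathcal E(\phi).\tag{6}$$

Set $\delta_t=0$ for $t\le0$. Then $y^j_{i,t}=N\sum_{s\ge1}(W^s)_{ij}\delta_{j,t-s}$, so
$$\mathcal E(y^j_{\cdot,t})=N^2\sum_{s,s'\ge1}\big(W^{s+s'}(I-W)\big)_{jj}\langle\delta_{j,t-s},\delta_{j,t-s'}\rangle .$$
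The coefficients are nonnegative because $0\preceq W\preceq I$. Bound each inner product by the mean of the two squared norms, and sum the telescoping series in $s'$. This gives
$$\mathcal E(y^j_{\cdot,t})\le N^2\sum_{s\ge1}(W^{s+1}-\Pi)_{jj}\|\delta_{j,t-s}\|^2.$$
Summing over $j$ and $t$ yields $\sum_t\mathcal E(y_{\cdot,t})\le NH\|\delta\|_2^2$. Thus the sequence $\chi_t=(t_{\rm hit}\,\mathcal E(y_{\cdot,t})/N)^{1/2}$ satisfies $\|\chi\|_2\le t_{\rm hit}\|\delta\|_2$.

*Step 2 (Partial gradients under consensus).* Let $\Phi=(\Phi^i)_i$ be a $\Lambda$-Lipschitz map with one block per agent, and let $\bar\Phi=N^{-1}\sum_k\Phi(y_{k,t})$. Apply (6) at vertex $i$ to the family $(\Phi^i(y_{k,t}))_k$, and sum over $i$:
$$\sum_i\|\Phi^i(y_{i,t})-\bar\Phi^i\|^2\le\frac{t_{\rm hit}}N\,\mathcal E\big(\Phi(y_{\cdot,t})\big)\le\Lambda^2\chi_t^2.\tag{7}$$
For the identity map, this says $\|a_t-\bar y_t\|\le\chi_t$. Inequality (6) also gives $\|y_{k,t}-\bar y_t\|\le\chi_t$, so $\|y_{k,t}-a_t\|\le2\chi_t$ for all $k$.

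For $\Phi=\nabla\ell_t$, it follows that $\|\bar\Phi-\nabla\ell_t(a_t)\|\le2L\chi_t$. With (7), we obtain $\|d_t-\nabla\ell_t(a_t)\|\le3L\chi_t$. This proves the consensus case.

*Step 3 (Relay).* Delaying the sequence $a_j$ by $r$ rounds changes it by at most $r\|\delta_j\|_2$ in the norm $\|\cdot\|_2$. Hence $\|y_i-a\|_2\le\Delta\|\delta\|_2$ for each $i$. Adding the squared gradient errors of the $N$ agents gives $\Gamma=\Delta\sqrt N$.

*Step 4 (Relay on a tree).* Root the tree. Write $|j|$ for the depth of $j$, and $v\wedge j$ for the lowest common ancestor of $v$ and $j$. Fix a depth $r$. For each vertex $v$ with $|v|\le r$, let $x_t^v\in\mathcal X$ have $j$-th block
$$a_{j,\;t-r-|j|+2|v\wedge j|}.$$
If $|i|=r$, then $x^i_t=y_{i,t}$. If $v'$ is the parent of $v$, then $x^v_t$ and $x^{v'}_t$ differ only in the blocks of the subtree of $v$, where their delays differ by $2$.

Fix $1\le l\le r$. The subtrees of the vertices at depth $l$ are disjoint, so
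$$\sum_t\sum_{|v|=l}\ \sum_{\substack{|i|=r\\ i\wedge v=v}}\|\nabla_i\ell_t(x_t^v)-\nabla_i\ell_t(x_t^{v'})\|^2\le L^2\sum_{|v|=l}\|x^v-x^{v'}\|_2^2\le4L^2\|\delta\|_2^2.$$
At the root all delays are at most $2\Delta$, so $\|x^{\rm root}-a\|_2\le2\Delta\|\delta\|_2$.

Telescope along the path from the root to each agent of depth $r$. By the triangle inequality, these agents together have error at most $(2r+2\Delta)L\|\delta\|_2\le4\Delta L\|\delta\|_2$. There are at most $\Delta+1$ depths, and their errors add in squares. Since $4\Delta\sqrt{\Delta+1}\le6\Delta^{3/2}$, the claim follows. ∎

### D. Proof of Theorem 1

Take $\beta$ from Lemma 2 and
$$R=\Big\lfloor\min\big\{\max\{1,\kappa H\},\,(T/N)^{1/3}\big\}\Big\rfloor.$$
Then $R\ge1$, $T\ge NR^3$, and $J_R(\beta)\ge R/8$. Lemma 1 gives the lower bound $\sqrt{RT}/368$. The stated bound follows from $R\ge\frac12\min\{\kappa H,(T/N)^{1/3}\}$.

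If all $Z_{jj}$ are equal, then $\beta=\rho=\mathbf 1/\sqrt N$, so the balls are identical. ∎

### E. Proof of Theorem 2

Both $|\mathcal R(T)|$ and $\mathcal C(T)$ are at most $T$, so we may assume $T\ge\kappa\Gamma$. Put $\xi=\sqrt{\kappa\Gamma}$. For the analysis, continue the run beyond round $T$ with $\ell_t=0$.

*Step 1 (Total movement).* Each $\ell_t$ is convex, with gradient norm at most $1$ and a $\kappa$-Lipschitz gradient. Projection is nonexpansive, so $\|\delta_{t+\Delta}\|\le\eta\|d_t\|$. Also $\delta_t=0$ for $t\le\Delta$. By Lemma 3,
$$\|d\|_2\le\sqrt T+\kappa\Gamma\eta\|d\|_2.$$
Since $\kappa\Gamma\eta\le1/2$, we get $\|d\|_2\le2\sqrt T$, and hence $\kappa\Gamma\|\delta\|_2\le\xi$. Using Lemma 3 and $\nu,\Delta\le\Gamma$, we obtain
$$\|z-\bar y\|_2\le2\xi,\qquad\|(a_t-z_{t+\Delta})_t\|_2\le4\xi.\tag{8}$$

*Step 2 (One-step inequality).* Let $u\in\mathcal X^\star$ attain the minimum in the regret. Put $t'=t+\Delta$ and $V_t=\|\bar y_{t'}-u\|^2\in[0,1]$. The optimality condition of the projection gives
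$$\langle d_t,z_{t'}-u\rangle\le-\frac1\eta\langle\delta_{t'},z_{t'}-u\rangle\le\frac{V_t-V_{t+1}}{2\eta}+\frac\eta2\|d_t\|^2+\|d_t\|\,\|z_{t'}-\bar y_{t'}\|.$$
By convexity,
$$\ell_t(a_t)-\ell_t(u)\le\langle d_t,z_{t'}-u\rangle+\|d_t\|\,\|a_t-z_{t'}\|+\|d_t-\nabla\ell_t(a_t)\|.$$
If $s_t>0$, then $g_{k_t,t}(a_t)-g_{k_t,t}(u)\ge s_t-\|y_{1,t}-a_t\|$. In every round, therefore,
$$f_t(a_t)-f_t(u)+\lambda_ts_t\le(1+\lambda_t)\Big(\frac{V_t-V_{t+1}}{2\eta}+r_t\Big),\tag{9}$$
where
$$\begin{aligned}r_t={}&\frac\eta2\|d_t\|^2+\|d_t\|\big(\|z_{t'}-\bar y_{t'}\|+\|a_t-z_{t'}\|\big)\\&+\|d_t-\nabla\ell_t(a_t)\|+\|y_{1,t}-a_t\|.\end{aligned}$$
Cauchy–Schwarz, (8), and Lemma 3 give $\sum_{t\le T}r_t\le(1+12+1+1)\,\xi\sqrt T$.

*Step 3 (Summation).* The multipliers are nondecreasing, so summation by parts gives $\sum_{t\le T}(1+\lambda_t)(V_t-V_{t+1})\le1+\lambda_T$. Also $1/(2\eta)=\xi\sqrt T$. Summing (9) yields
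$$\mathcal R(T)+\sum_{t\le T}\lambda_ts_t\le(1+\lambda_T)B.$$
On the other hand,
$$\sum_{t\le T}\lambda_ts_t\ge\int_0^{Q_T}e^{x/(2B)}\,dx=2B(\lambda_T-1).$$
Thus $\mathcal R(T)+B\lambda_T\le3B$. Since $\lambda_T\ge1$, the regret is at most $2B$. Since $\mathcal R(T)\ge-T$, we also have $\lambda_T\le3+T$. Consequently,
$$\mathcal C(T)\le Q_T+\sum_{t\le T}\|y_{1,t}-a_t\|\le2B\ln(3+T)+\xi\sqrt T\le3B\ln(3+T).\qquad∎$$

### F. Proof of Theorem 3

Take $\beta=\rho=\mathbf 1/\sqrt N$ and $R=\lfloor\kappa\Delta\omega^{-k}\rfloor\ge\Delta$. The matrix $M=(\Pi-A^k)/\sqrt N$ has zero column sums, and $\|P^{-1}M\|\le\omega^k$.

For $0\le s<\Delta$, define $\psi_s\in\mathbb R^N$ by
$$(\psi_s)_j=\sum_iM_{ij}\,\mathbb 1[\operatorname{dist}(i,j)>s].$$
Each $\sqrt N(\psi_s)_j$ is a difference of two probabilities, so $\|\psi_s\|\le1$. Since $(A^k)_{ij}=0$ whenever $\operatorname{dist}(i,j)>k$,
$$\sum_{s<\Delta}\langle\psi_s,\beta\rangle=\frac1N\sum_{i,j}(\Pi-A^k)_{ij}\operatorname{dist}(i,j)\ge\bar\Delta-k.$$

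Fix a scalar run, and let $J$ be its cost in the definition of $J_R(\beta)$. The zero column sums give $\langle M,Y_t\rangle=\sum_{i,j}M_{ij}(a_{j,t-\operatorname{dist}(i,j)}-a_{j,t})$. Summing over $t$, we obtain
$$-\sum_{t\le r}\langle M,Y_t\rangle=\sum_{s<\Delta}\langle\psi_s,a_{r-s}\rangle.$$
By (4), for every $\Delta\le r\le R$,
$$\bar\Delta-k\le\frac{\omega^kJ}\kappa+\sum_{s<\Delta}\|a_{r-s}-\beta\|.$$

The first $R$ rounds contain $\lfloor R/\Delta\rfloor\ge R/(2\Delta)$ disjoint windows of length $\Delta$. For one of them, the last sum is at most $2\Delta J/R$. Also $\omega^k/\kappa\le\Delta/R$. Hence $J\ge(\bar\Delta-k)R/(3\Delta)$.

Apply Lemma 1 with $\theta=(\bar\Delta-k)/(3\Delta)\le1/3$, and use $R\ge\kappa\Delta\omega^{-k}/2$. ∎

### G. Proof of Proposition 1

*(a)* The matrix $W-\Pi$ is nonzero and positive semidefinite. Hence some agent $j$ has $(W^s)_{jj}>1/N$ for every $s\ge1$.

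In round 1, use $g_1\equiv-1$ and $f_1(x)=\min\{1,1/(2\alpha_1)\}\,x_j$. Agent $j$ announces $-\gamma$ for some $\gamma\in(0,1/2]$, and the other agents announce $0$. As long as all later observed partial gradients vanish, the beliefs are
$$y_{k,t}=-\gamma(W^{t-1})_{kj}\,e_j .$$

In round $t\ge2$, choose an agent $i$ with $(W^{t-1})_{ij}<1/N$. Put $p=-\gamma(W^{t-1})_{jj}$ and $p'=-\gamma(W^{t-1})_{ij}$, so that $-1/2\le p<p'\le0$. Let $\varphi$ be a convex, continuously differentiable function that vanishes on $(-\infty,p]$ and has slope $1$ on $[p',\infty)$. Set
$$f_t(x)=g_t(x)=x_i+\varphi(x_j-x_i)+\tfrac14 .$$
Its gradient has norm at most $1$.

Agent $j$ observes the partial derivative $\varphi'(p)=0$, and agent $i$ observes $1-\varphi'(p')=0$. All other agents also observe zero. The formula for the beliefs therefore persists, whatever the multipliers are.

Thus $a_t=p\,e_j$ and $f_t(a_t)=1/4$, whereas $f_t(-\mathbf 1)=-3/4+\varphi(0)\le-1/4$. Round 1 contributes nonnegative regret against $-\mathbf 1$, and summing proves the claim. The value at the mean belief is also at least $1/4$, so the conclusion is the same if performance is measured there.

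*(b)* Since $W\ne\Pi$, we have $H>0$. Apply Theorem 1 with $\kappa$ large enough that the second term attains the minimum.

*(c)* Let $\sigma_2,\dots,\sigma_N<1$ be the nontrivial eigenvalues of $W$. The polynomial
$$\pi(x)=\prod_{k=2}^N\frac{x-\sigma_k}{1-\sigma_k}=\sum_{s=0}^{N-1}\pi_sx^s$$
satisfies $\pi(W)=\Pi$. Suppose that all beliefs equal $x$ in round $t$, and announce
$$z_{t+r}=a_{t+r}+N\pi_{N-1-r}(x'-x),\qquad0\le r<N.$$
Then $y^j_{i,t+N}=x_j+N(W\pi(W))_{ij}(x'_j-x_j)=x'_j$ for all $i,j$. By linearity, every announcement in this transition lies within $C_W\|x'-x\|$ of $x$, where $C_W$ depends only on $W$.

Put $R=\lceil T^{1/3}\rceil$, $K=\lceil T/R\rceil$, and $\zeta=C_W/(r_0\sqrt K)$. If $\zeta\ge1$, then $T$ is bounded in terms of $C_W/r_0$ and the claim is trivial.

Otherwise, alternate $R$ rounds at a common belief $x$ with one transition. During the $R$ rounds the agents announce $x$, and their partial gradients form true gradients at $x$. Obtain $x'$ by a gradient step of size $1/(R\sqrt K)$ on the sum of these gradients, projected onto $(1-\zeta)\mathcal X$. Then $\|x'-x\|\le1/\sqrt K$. All announcements therefore lie within $\zeta r_0$ of $(1-\zeta)\mathcal X$, and so belong to $\mathcal X$.

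There are at most $K$ such steps. By the standard bound for online gradient descent [17], the rounds at a common belief contribute regret at most $R\sqrt K$ against any point of $(1-\zeta)\mathcal X$. Transitions contribute at most $NK$, and shrinking the comparator costs at most $\zeta T$. Each of these terms is $O(T^{2/3})$. ∎
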